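\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\mass}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Optimal Derivative-Free Minimization of the Smoothed Hamming Loss at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many evaluations a deterministic algorithm needs to minimize the smoothed Hamming loss of a dataset at scale $k$ and accuracy $\epsilon$. For $\epsilon\leq 1/k$, the answer is $\ell\log(1+M/\ell)+M\log(1+\ell/M)$, where $\ell=1+\log(1/(k\epsilon))$ and $M=e^{k/4}$. In particular, the optimal loss can be approached at a doubly exponential rate at every scale, without quasi-convexity, and at high accuracy the cost is of order $e^{k/4}\log\log(1/\epsilon)$. One interpolation algorithm attains the bound, and we prove a matching lower bound in every regime.
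\end{abstract}

\section{Introduction}

In statistics and learning, bounded losses are a standard way to limit the influence of outliers \cite{huber}. Their price is computational, because the resulting objective is not convex. Gokcesu and Gokcesu \cite{source} derived one such loss from a generalization of the Huber loss. With their choice of smoothing parameter, this \emph{smoothed Hamming loss} and its average over a dataset $x_1,\ldots,x_N\in[0,1]$ are
\begin{align}
L_H(x)&=-\frac{1}{e^{kx}+e^{-kx}+2},\\
J(x)&=\frac1N\sum_{n=1}^N L_H(x-x_n).\label{eq:J}
\end{align}
A minimizer of $J$ is a pseudo-mode. A larger scale $k$ approximates the Hamming loss better, but makes $J$ harder to minimize. Each evaluation of $J$ is a pass over the data, so the natural cost is the number of evaluations.

Three guarantees are available for reaching the optimal loss within $\epsilon$:
\begin{enumerate}
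\item Lipschitz search uses $O(k/\epsilon)$ evaluations \cite{source,binary}. It descends from the Piyavskii--Shubert method \cite{piyavskii,shubert}, for which instance-dependent bounds are given in \cite{bouttier}.
\item Bracketing uses $O(\log(1/\epsilon))$ evaluations at $k=2.633$, where $J$ is quasi-convex \cite{source}. For locating the minimizer of a general unimodal function, a logarithmic count is optimal \cite{kiefer}.
\item Polynomial interpolation on intervals of length $1/k$ uses $O(k\log(1/\epsilon))$ evaluations, since $J$ is analytic. Yarotsky \cite{yarotsky} proved a global exponential rate of this kind for optimization by expected improvement.
\end{enumerate}
Superlinear methods are classical \cite{brent}, but their rates are local and assume a nondegenerate minimizer. We know of no lower bound for the objective \eqref{eq:J}.

The first two guarantees suggest that fast convergence requires a small, quasi-convex scale. We ask what the scale actually costs, and answer with matching upper and lower bounds that are uniform in $k$ and $\epsilon$. For every fixed $k$, order $\log\log(1/\epsilon)$ evaluations are necessary and sufficient. This improves all three guarantees at least exponentially, with no assumption on the minimizers. The factor in front is of order $e^{k/4}$, and the fast regime begins when $\log(1/\epsilon)$ is of order $e^{k/4}$.

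Several of our tools have a history. Complex zero counting was applied to Gaussian mixtures in \cite{dytso,pw}, and nearly flat Gaussian mixtures with many ripples were built in \cite{kk,pw}. Our count of interpolation nodes adapts Fekete's comparison of Vandermonde determinants with monic polynomials \cite{ransford}. Blaschke products are the usual extremal functions in the optimal recovery of analytic functions \cite{osipenko}. Moving a solution while preserving all past answers is the idea behind the order bounds for root finding in \cite{bww}. Our adversary must do this for many tied minimizers at once, while its answers remain those of an actual dataset.

Section \ref{sec:problem} defines the problem and states the result. Section \ref{sec:upper} gives the algorithm, and Section \ref{sec:lower} proves its optimality. Section \ref{sec:conc} discusses the scope of the result.

\section{Evaluation Complexity of Smoothed Hamming Loss}\label{sec:problem}

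Throughout, $k\geq1$ and $0<\epsilon\leq1$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $X\asymp Y$ for $cY\leq X\leq CY$.

\begin{definition}
An algorithm is given $k$ and $\epsilon$. It chooses real query points deterministically and adaptively, receives the exact values of $J$ there, and returns one of the queried points $\hat x$. The complexity $Q(k,\epsilon)$ is the least number of queries with which some algorithm achieves
\begin{align*}
J(\hat x)\leq\min_{x\in\R}J(x)+\epsilon
\end{align*}
for every $N$ and every dataset in $[0,1]$.
\end{definition}

Requiring $\hat x$ to be a queried point costs at most one evaluation, and ensures $Q\geq1$.

\begin{definition}
Let $M=e^{k/4}$. For $k\epsilon\leq1$, let
\begin{align*}
\ell&=1+\log\frac1{k\epsilon},\\
H(\ell,M)&=\ell\log\Big(1+\frac M\ell\Big)+M\log\Big(1+\frac\ell M\Big).
\end{align*}
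\end{definition}

The function $H$ is symmetric, homogeneous of degree one, and increasing in each argument. It satisfies
\begin{align}
H(\ell,M)&=\int_0^M\log(1+\ell/R)\,dR\label{eq:Hint}\\
&\asymp\min(\ell,M)\big(1+|\log(\ell/M)|\big).\label{eq:Hsize}
\end{align}

\begin{theorem}\label{thm:main}
There is an absolute constant $\epsilon_0>0$ such that, for all $k\geq1$ and $0<\epsilon\leq\epsilon_0$,
\begin{align*}
Q(k,\epsilon)\asymp\begin{cases}
\dfrac{k}{1+\log(k\epsilon)},&k\epsilon\geq1,\\[2ex]
H(\ell,M),&k\epsilon\leq1.
\end{cases}
\end{align*}
\end{theorem}

\begin{corollary}
For $\epsilon\leq\min(\epsilon_0,1/k)$, we have
\begin{align*}
Q(k,\epsilon)&\asymp k\ell&&\text{if }\ell\leq e^{k/8},\\
Q(k,\epsilon)&\asymp e^{k/4}\log\ell&&\text{if }\ell\geq e^{k/2}.
\end{align*}
\end{corollary}

For the proofs, we replace $x$ by $k(x-1/2)$ and change the sign. Put $a=k/2$ and
\begin{align*}
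K(x)=\frac1{4\cosh^2(x/2)},\quad f_\mu(x)=\int K(x-t)\,d\mu(t).
\end{align*}
The task is now to \emph{maximize} $f_\mu$, where $\mu$ is the empirical distribution of a dataset in $[-a,a]$. Note that $M=e^{a/2}$.

\begin{lemma}\label{lem:basic}
Let $\mu$ be a positive measure on $[-a,a]$ with finite mass $\|\mu\|$. Let $f=f_\mu$ and $f^*=\max f$. Then:
\begin{enumerate}
\item $f^*$ is attained in $[-a,a]$, and $\int f=\|\mu\|\leq7kf^*$.
\item $f(x)\leq e^{|x-y|}f(y)$ for real $x,y$.
\item $f$ is analytic for $|\im z|<\pi$, and in this strip $|f(x+iy)|\leq f(x)/\cos^2(y/2)$.
\item $f(-a-2)\leq f^*/2$.
\end{enumerate}
\begin{proof}
$K$ is a probability density that decreases in $|x|$. Integrating $f$ over $[-a-1,a+1]$ gives $\|\mu\|\tanh(1/2)\leq(k+2)f^*$, and the first claim follows. The second follows from $|K'|\leq K$. The third follows from $\re\cosh((x+iy)/2)=\cosh(x/2)\cos(y/2)$. Finally, $\cosh(v+1)\geq\sqrt2\cosh v$ for $v\geq0$, so $f(-a-2)\leq f(-a)/2$.
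\end{proof}
\end{lemma}

\section{Derivative-Free Optimization without Quasi-Convexity}\label{sec:upper}

In this section, $\mu$ is a probability measure and $f=f_\mu$, so that $0<f\leq1/4$.

\subsection{Flatness of the Objective}

The objective must drop just outside the range of the data. By analyticity, this limits how flat it can be inside.

\begin{lemma}\label{lem:flat}
Let $I\subset[-a,a]$ be a closed interval of length at most $1$, at distance $d$ from $\{-a,a\}$. Put $R=e^{d/2}$ and $D=\lceil3400R\rceil$. There is a monic polynomial $P$ of degree $D$ such that
\begin{align*}
f^*-f(x)\geq f^*e^{-D}|P(x)|,&&x\in I.
\end{align*}
\begin{proof}
By symmetry, assume that $I\subset[-a+d,-a+d+1]$. Put $\zeta=e^{(z+a+2)/2}$ and $w=2\zeta-1$. The half-plane $\re w>0$ corresponds to a part of the strip $|\im z|<\pi$ in which $\cos(\im z/2)=\re\zeta/|\zeta|\geq1/(2|\zeta|)$. By Lemma \ref{lem:basic},
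\begin{align*}
G(w)=\frac{f^*-f(z)}{8f^*\zeta^2}
\end{align*}
satisfies $|G|\leq1$ on this half-plane, and $G(1)\geq1/16>e^{-3}$. The image $I'$ of $I$ lies in $[4R,9R]$, and $dw/dx\geq eR$ on $I$.

Factoring out the Blaschke product of the zeros $\omega$ of $G$ gives
\begin{align*}
-\log|G(w)|=h(w)+\sum_\omega g(w,\omega),
\end{align*}
where $h\geq0$ is harmonic and $g(w,\omega)=\log|(w+\bar\omega)/(w-\omega)|$. Thus $h(1)+\sum_\omega g(1,\omega)\leq3$. For $w>0$, the identity $|w+\bar\omega|^2=|w-\omega|^2+4w\re\omega$ yields
\begin{align}
g(1,\omega)\geq\frac{2\re\omega}{|1+\omega|^2},\qquad g(w,\omega)\leq\frac{2w\re\omega}{|w-\omega|^2}.\label{eq:green}
\end{align}
Let $w\in I'$ be the image of $x\in I$. Call a zero \emph{near} if it is within distance $R$ of $I'$, and \emph{far} otherwise.

A far zero has $|1+\omega|\leq10R+|w-\omega|\leq11|w-\omega|$, so $g(w,\omega)\leq121w\,g(1,\omega)$. Harnack's inequality gives $h(w)\leq wh(1)$. Hence $h$ and the far zeros together contribute at most $121\cdot9R\cdot3=3267R$.

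A near zero has $\re\omega\geq3R$ and $|1+\omega|\leq11R$. By \eqref{eq:green}, there are at most $61R$ near zeros. For each, let $\xi\in I$ be the point whose image is closest to $\omega$. Then $|w-\omega|\geq eR|x-\xi|$ and $|w+\bar\omega|\leq19R$, so $e^{-g(w,\omega)}\geq|x-\xi|/8$. Therefore,
\begin{align*}
|G(w)|\geq e^{-3267R}\,8^{-61R}\prod_\xi|x-\xi|\geq e^{-D}\prod_\xi|x-\xi|.
\end{align*}
We have $8\zeta^2\geq1$ on $I$. Further factors $x-\xi$ with $\xi\in I$ have modulus at most $1$, so we can raise the degree to exactly $D$.
\end{proof}
\end{lemma}

\subsection{Optimistic Interpolation}

Like the Piyavskii--Shubert method, our algorithm queries the point with the most optimistic score. The score comes from the remainder of polynomial interpolation.

\begin{enumerate}
\item Split $[-a,a]$ into $\lceil k\rceil$ closed cells of equal length, which lies in $[1/2,1]$.
\item If $k\epsilon<e^2$, keep all cells. Otherwise, evaluate $f$ on a grid of spacing $\Delta=\frac12\log(k\epsilon)$ that covers $[-a,a]$. Keep a cell exactly when $f>\epsilon e^{-\Delta}$ at the grid point nearest to its midpoint. If no cell is kept, return a grid point.
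\item For each kept cell $I$, evaluate $f$ at the midpoint and call the value $v_I$. The midpoint is the first node of $I$.
\item For a kept cell $I$ with nodes $z_1,\ldots,z_j$, let $p_I$ be the interpolant of $f$ of degree less than $j$, and set\label{step:score}
\begin{align*}
W_I(x)=2^{-j}\prod_{i=1}^j|x-z_i|,\quad U_I=p_I+50v_IW_I.
\end{align*}
\item Choose a kept cell $I$ and a point $z\in I$ that maximize $U_I(z)$, and evaluate $f(z)$.
\item If $U_I(z)-f(z)\leq\epsilon$, return $z$. Otherwise, add $z$ to the nodes of $I$ and go to Step \ref{step:score}.
\end{enumerate}

The \emph{weight} of an added node $z$ is the value of $W_I(z)$ when it is chosen. Let $q_I$ be the number of nodes added to $I$.

\begin{lemma}\label{lem:correct}
The returned point is $\epsilon$-optimal. Every node added to $I$ has weight greater than $\epsilon/(100v_I)$, and
\begin{align}
q_I\leq\log_2(1+100v_I/\epsilon).\label{eq:crude}
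\end{align}
\begin{proof}
On a circle of radius $2$ centered in $I$, Lemma \ref{lem:basic} gives $|f|\leq e^{5/2}v_I/\cos^2(1)\leq50v_I$. Cauchy's estimate gives $|f^{(j)}|/j!\leq50v_I2^{-j}$ on $I$. By the interpolation remainder formula, $|f-p_I|\leq50v_IW_I$, and so
\begin{align}
0\leq U_I-f\leq100v_IW_I\quad\text{on }I.\label{eq:score}
\end{align}
If $f^*\leq\epsilon$, every point is $\epsilon$-optimal. Suppose that $f^*>\epsilon$. A discarded cell lies within distance $\Delta$ of its grid point, so $f\leq\epsilon$ on it. Hence a cell containing a maximizer is kept, every chosen point has $U_I(z)\geq f^*$, and the output is correct.

An added node has $U_I(z)-f(z)>\epsilon$, so \eqref{eq:score} bounds its weight from below. In particular, the nodes of a cell are distinct. The $j$th added node has weight at most $2^{-j}$, which gives \eqref{eq:crude}.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:count}
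Suppose that all cells are kept. With $\Lambda=\log(25/\epsilon)$ and $R$ as in Lemma \ref{lem:flat}, every cell satisfies
\begin{align*}
q_I\leq CR\log(1+\Lambda/R).
\end{align*}
\begin{proof}
Let $z$ be an added node of weight $W$. Since $U_I(z)\geq f^*$, \eqref{eq:score} gives $f^*-f(z)\leq100f^*W$. By Lemma \ref{lem:flat},
\begin{align}
|P(z)|\leq100e^DW\leq e^{2D}W.\label{eq:PW}
\end{align}
Let $\lambda\geq4D$. We claim that fewer than $q=16D$ added nodes of $I$ have weights in $(e^{-2\lambda},e^{-\lambda}]$.

Otherwise, list $q$ such nodes $y_1,\ldots,y_q$ in the order of their addition, and put $V=\prod_{i<j}|y_j-y_i|$. All distances in $I$ are at most $1$, so the weight of $y_j$ is at most $\prod_{i<j}|y_j-y_i|$. Hence $V>e^{-2\lambda q}$.

On the other hand, $V=|\det(P_i(y_j))|$ for any monic polynomials $P_i$ of degrees $i=0,\ldots,q-1$. Take
\begin{align*}
P_i(x)=(x-y_1)^{i\bmod D}P(x)^{\lfloor i/D\rfloor}.
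\end{align*}
By \eqref{eq:PW}, $|P(y_j)|\leq e^{-\lambda/2}$. Since $\sum_i\lfloor i/D\rfloor=120D$,
\begin{align*}
V\leq q!\,e^{-60D\lambda}\leq\big(qe^{-15\lambda/4}\big)^q.
\end{align*}
The two bounds give $q>e^{7\lambda/4}$, which contradicts $q\leq4\lambda$ and proves the claim.

At most $6D$ added nodes have weight above $e^{-4D}$, and all weights exceed $e^{-\Lambda}$. Applying the claim with $\lambda=4D,8D,16D,\ldots$ gives $q_I\leq CD\log(2+\Lambda/D)$. This proves the lemma if $R\leq\Lambda$. If $R>\Lambda$, it follows from $q_I\leq\Lambda/\log2$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
The algorithm attains the upper bounds of Theorem \ref{thm:main}.
\begin{proof}
Lemma \ref{lem:basic} gives $v_I\leq2e^{1/2}\int_If$, so $\sum_Iv_I\leq4$.

Suppose that $k\epsilon\geq e^2$, and note that $1/\epsilon=ke^{-2\Delta}$. The grid has $O(k/\Delta)$ points. A kept cell has $v_I>\epsilon e^{-3\Delta/2}$, so at most $4ke^{-\Delta/2}$ cells are kept. By \eqref{eq:crude}, $\sum_Iq_I\leq C/\epsilon$. The total is $O(k/\Delta)$, as required.

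Now let $k\epsilon<e^2$. The midpoints and the last query cost $O(k)$ evaluations, which is within the bound since $H(1,M)\asymp k$. By \eqref{eq:crude} and concavity,
\begin{align*}
\sum_Iq_I\leq\lceil k\rceil\log_2\Big(1+\frac{400}{k\epsilon}\Big).
\end{align*}
This is $O(k)$ if $k\epsilon\geq1$, and $O(k\ell)$ otherwise. The latter suffices when $\ell\leq k$, because then $H(\ell,M)\geq\ell\log(1+e^{k/4}/k)\geq ck\ell$.

When $\ell>k$, we have $\Lambda\leq4\ell$. The function $R\log(1+\Lambda/R)$ increases in $R$, and the cells have length at least $1/2$. Hence Lemma \ref{lem:count} and \eqref{eq:Hint} give
\begin{align*}
\sum_Iq_I&\leq C\int_0^ae^{t/2}\log(1+\Lambda e^{-t/2})\,dt\\
&\leq CH(\Lambda,M)\leq CH(\ell,M).\qedhere
\end{align*}
\end{proof}
\end{theorem}

\begin{remark}
The polynomial $P$ and the constant $3400$ occur only in the analysis. The algorithm does not need to know when its doubly exponential phase begins.
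\end{remark}

\section{Lower Bounds for Derivative-Free Optimization}\label{sec:lower}

Fix an algorithm that is correct on all datasets and uses at most $Q=Q(k,\epsilon)$ queries. We will perturb the data so that every answer stays the same while the maximum rises.

\subsection{Preliminaries}

\begin{definition}
Let $\Leb_b$ be Lebesgue measure on $[-b,b]$. A finite positive measure $\mu$ on $[-a,a]$ is admissible if it dominates a positive multiple of $\Leb_{1/2}$. To run the algorithm on $\mu$ is to answer each query $x$ with $f_\mu(x)/\|\mu\|$.
\end{definition}

Finitely many exact evaluations cannot distinguish an admissible measure from a dataset. This is a variant of the averaging-set theorem of \cite{sz}, and we prove it directly.

\begin{lemma}\label{lem:data}
When run on an admissible $\mu$, the algorithm stops within $Q$ queries, and its output satisfies
\begin{align*}
f_\mu(y)-f_\mu(\hat x)\leq\epsilon\|\mu\|,&&y\in\R.
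\end{align*}
\begin{proof}
Assume that $\|\mu\|=1$. It suffices to find, for any distinct real $z_1,\ldots,z_q$, a dataset whose objective agrees with $f_\mu$ at these points. We then apply this to the first (at most $Q$) queries together with $y$.

Put $\gamma(t)=(K(z_i-t))_{i\leq q}$. The coordinates of $\gamma$ have distinct poles, so they and the constant $1$ are linearly independent on every interval. This has two consequences. First, $v=\int\gamma\,d\mu$ lies on no supporting hyperplane of the convex hull of $\gamma([-a,a])$, so it is an interior point. Second, there are $t_1,\ldots,t_q\in(-a,a)$ at which the vectors $\gamma'(t_j)$ are independent. By the inverse function theorem, varying the $t_j$ moves $u=\frac1q\sum_j\gamma(t_j)$ over a full neighborhood.

For a small rational $\theta>0$, we have $v=\theta u+(1-\theta)v'$ with $v'$ in the convex hull. Replace $v'$ by a nearby convex combination with rational weights, and cancel the error by moving the $t_j$. Now $v$ is a rational convex combination of values of $\gamma$. Repeating samples turns it into a dataset.
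\end{proof}
\end{lemma}

\begin{definition}\label{def:T}
For a given $b\in[1/2,a]$ and real $s$, define the following functions of $x$:
\begin{align*}
\chi=\log\frac{e^x+e^{-b}}{1+e^{x-b}},\quad T_s=\tanh\frac{\chi-s}4,\quad S_s=1-T_s^2.
\end{align*}
A perturbation is a real polynomial $g$ in finitely many $T_s$ that tends to $0$ as $x\to\pm\infty$. For $|t|<b$, we write $\tilde g(t)$ for the value of such an expression at $\chi=\psi(t)+i\pi$, where
\begin{align*}
\psi(t)=\log\frac{e^t-e^{-b}}{1-e^{t-b}}.
\end{align*}
\end{definition}

The function $\chi$ is an odd increasing bijection from $\R$ to $(-b,b)$, and $\psi$ is an increasing bijection from $(-b,b)$ to $\R$. Direct calculation gives $\psi'\geq1$ and
\begin{gather}
\chi'(x)=f_{\Leb_b}(x)=\frac{\sinh b}{\cosh x+\cosh b}\leq1,\label{eq:chi}\\
|\tilde T_s|=1,\qquad\tilde S_s=\frac2{1+i\sinh((\psi-s)/2)},\label{eq:S}\\
\int_\R\log|\tanh(v/4)|\,dv=-\pi^2.\label{eq:logint}
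\end{gather}
In particular, $|\tilde S_s|\leq4e^{-|\psi-s|/2}$.

\begin{lemma}\label{lem:density}
Every perturbation can be written as $g(x)=\int_{-b}^bK(x-t)\rho(t)\,dt$, with the signed density
\begin{align}
\rho(t)=\frac1\pi\int_{-b}^t\im\tilde g=-\frac1\pi\int_t^b\im\tilde g.\label{eq:rho}
\end{align}
In particular, $\int\rho=\int g$. If $g=S_sB$, where $B$ is a perturbation with $|\tilde B|\leq1$, then
\begin{align}
|\rho(t)|\leq3e^{-|\psi(t)-s|/2}.\label{eq:local}
\end{align}
\begin{proof}
As a function of $u=e^x$, $\chi$ maps the Riemann sphere minus $[-e^b,-e^{-b}]$ conformally onto the strip $|\im\chi|<\pi$, where $|T_s|<1$. Its boundary value at $u=-e^t+i0$ is $\psi(t)+i\pi$. Thus $g$ is bounded and analytic off the slit, real on the positive axis, and zero at $u=0$ and $u=\infty$. Cauchy's formula around the slit gives
\begin{align*}
g=-\frac1\pi\int_{-b}^b\im\tilde g(t)\,\frac{e^t}{e^t+u}\,dt.
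\end{align*}
Taking $u=0$ shows that the two expressions in \eqref{eq:rho} agree. The $t$-derivative of $e^t/(e^t+u)$ is $K(x-t)$, so integration by parts gives the representation.

For \eqref{eq:local}, use the first expression in \eqref{eq:rho} when $\psi(t)\leq s$, and the second otherwise. Since $dt\leq d\psi$, the result is at most $(8/\pi)e^{-|\psi(t)-s|/2}$ in modulus.
\end{proof}
\end{lemma}

Given a run of the algorithm, let $s_1,\ldots,s_q$ consist of $-b$, $b$ and the values of $\chi$ at the queries. Then $q\leq Q+2\leq3Q$, and
\begin{align}
B=\prod_{j=1}^qT_{s_j}\label{eq:B}
\end{align}
is a perturbation with $|\tilde B|=1$ that vanishes at every query.

\subsection{Low Accuracy: Hiding a Peak}

\begin{proposition}\label{prop:low}
There is an absolute $\epsilon_0>0$ such that $Q\geq ck/(1+\log(k\epsilon))$ whenever $1/k\leq\epsilon\leq\epsilon_0$.
\begin{proof}
Take $b=a$ and run the algorithm on $\mu=\Leb_a$, for which $\|\mu\|=k$ and $f_\mu\leq1$. Form $B$ as in \eqref{eq:B}, and put $\Delta=a/(2q)$. It suffices to rule out $e^{\Delta/4}\geq C_1k\epsilon$ for a large constant $C_1$. Assume this inequality, which implies $q\leq a$.

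The points of $(-a,a)$ at distance at least $\Delta$ from every $s_j$ have measure at least $a$. Averaging over them, we find $s$ with
\begin{align*}
\eta:=\sum_je^{-|s-s_j|/4}\leq\frac{8q}ae^{-\Delta/4}\leq\frac8{C_1k\epsilon}.
\end{align*}
Let $g=S_sB^2$, with density $\rho$. At the point $y$ with $\chi(y)=s$,
\begin{align*}
g(y)=\prod_j(1-S_{s_j}(y))\geq1-4\eta\geq1/2.
\end{align*}
Since $g\geq0$, \eqref{eq:local} gives $0\leq\int\rho\leq12$. By \eqref{eq:S}, $\im\tilde S_s$ has the sign of $s-\psi$, and $|1-\tilde B^2|\leq\sum_j|\tilde S_{s_j}|$. Choosing the expression in \eqref{eq:rho} as in the previous proof, we get
\begin{align*}
\rho(t)\geq-\frac1\pi\sum_j\int_\R|\tilde S_s\tilde S_{s_j}|\,d\psi\geq-C\eta.
\end{align*}

To restore the total mass, we use $g_0=\sum_iS_iB^2$, where $i$ ranges over the integers in $[-a,a]$. By \eqref{eq:local}, its density satisfies $|\rho_0|\leq C$. By \eqref{eq:chi}, \eqref{eq:logint} and Jensen's inequality,
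\begin{align*}
\int\rho_0\geq c\int_{-a}^aB^2\,d\chi\geq cke^{-\pi^2q/a}\geq ck.
\end{align*}
Choose $\theta$ so that $6k\epsilon\rho-\theta\rho_0$ has integral zero. Then $0\leq\theta\leq C\epsilon$. For small $\epsilon_0$ and large $C_1$, we have $|\theta\rho_0|\leq1/4$ and $6k\epsilon\rho\geq-1/4$.

Hence $\nu=\mu+(6k\epsilon\rho-\theta\rho_0)\,dt$ is admissible, has mass $k$, and produces the same run as $\mu$. However,
\begin{align*}
f_\nu(y)-f_\nu(\hat x)\geq3k\epsilon-\tfrac14-1>k\epsilon,
\end{align*}
which contradicts Lemma \ref{lem:data}.
\end{proof}
\end{proposition}

\subsection{Moderate Accuracy: Hiding a Ripple}

Lebesgue measure on the whole line gives a constant objective. Its two tails can be compressed into short intervals with very little error.

\begin{lemma}\label{lem:plateau}
Let $b\geq1/2$, and let $r\geq1$ be an integer with $b+2\log(2r+1)\leq a$. There is a measure $\mu\geq\Leb_b$ on $[-a,a]$ such that $f_\mu\leq1$ on $\R$, $\|\mu\|\leq7k$, and
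\begin{align*}
|1-f_\mu(z)|\leq Ce^{-r/4}
\end{align*}
whenever $|\re z|\leq b-1/4$ and $|\im z|<\pi$.
\begin{proof}
Let $\sigma_i$ and $w_i>0$ be the nodes and weights of the $r$-point Gauss--Legendre rule on $[0,1]$. We use three classical facts. The rule is exact in degrees below $2r$. It does not overestimate the integral of a function with nonnegative $2r$th derivative. Finally, by Bruns' inequality \cite[Thm.~6.21.2]{szego},
\begin{align*}
\sigma_i\geq\sin^2\frac\pi{4r+2}\geq\frac1{(2r+1)^2}.
\end{align*}
Form $\mu$ by adding to $\Leb_b$ an atom of mass $w_i/\sigma_i$ at each of the points $\pm(b-\log\sigma_i)\in[-a,a]$. The substitution $t=\pm(b-\log\sigma)$ in the two tails of $\int_\R K(x-t)\,dt=1$ gives
\begin{gather*}
1-f_\mu(x)=E(e^{b+x})+E(e^{b-x}),\\
E(u)=\int_0^1\frac{u\,d\sigma}{(u+\sigma)^2}-\sum_i\frac{w_iu}{(u+\sigma_i)^2}.
\end{gather*}
For $u>0$, we have $E(u)\geq0$. Thus $f_\mu\leq1$, and Lemma \ref{lem:basic} bounds the mass. For complex $u$ with $|u|\geq e^{1/4}$, expansion in powers of $\sigma$ gives
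\begin{align*}
|E(u)|\leq\sum_{j\geq2r}(j+1)|u|^{-j-1}\leq Ce^{-r/4}.
\end{align*}
The last claim follows by analytic continuation.
\end{proof}
\end{lemma}

\begin{proposition}\label{prop:mid}
There is an absolute $\ell_0\geq1$ such that $Q\geq c\,\ell\log(M/\ell)$ whenever $\ell_0\leq\ell\leq M/60$.
\begin{proof}
Take $r=\lceil8\ell\rceil$ and $b=2\log(M/(19\ell))$. Then $b\geq2$ and $b\geq c\log(M/\ell)$. Lemma \ref{lem:plateau} applies because $2r+1\leq19\ell$. Run the algorithm on its measure $\mu$, and form $B$ as in \eqref{eq:B}.

The interval $[1-b,b-1]$ contains at least $b/2$ nonoverlapping unit intervals. By \eqref{eq:logint}, one of them satisfies
\begin{align*}
\int_s^{s+1}\log|B|\,d\chi\geq-2\pi^2q/b.
\end{align*}
Choose real $\alpha,\beta$ with $|\alpha|+|\beta|=1$ so that
\begin{align*}
g=S_s(\alpha+\beta T_s)B
\end{align*}
has $\int g\,dx=0$. For $\chi\in[s,s+1]$, the factor $\alpha+\beta T_s$ has modulus at least $3/8$ if $|\beta|\leq1/2$. Otherwise, it is monotone in $\chi$ with slope at least $c$ in modulus. In both cases,
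\begin{align*}
\int_s^{s+1}\log|g|\,d\chi\geq-C-Cq/b.
\end{align*}
After a possible change of sign, $g(y)\geq e^{-C-Cq/b}$ at some $y$ with $|\chi(y)|\leq b-1$. Since $\chi(b-1/4)\geq b-1/4-\log2>b-1$, we have $|y|\leq b-1/4$.

By \eqref{eq:local}, the density of $g$ satisfies $|\rho|\leq3$. Hence $\nu=\mu+\frac16\rho\,dt$ is admissible, and has the same mass and the same run as $\mu$. Lemmas \ref{lem:data} and \ref{lem:plateau} give
\begin{align*}
\tfrac16g(y)-Ce^{-2\ell}\leq f_\nu(y)-f_\nu(\hat x)\leq7k\epsilon=7e^{1-\ell}.
\end{align*}
Thus $\ell\leq C+Cq/b$, and $Q\geq cb\ell$ if $\ell_0$ is large enough.
\end{proof}
\end{proposition}

\subsection{High Accuracy: Maintaining Ties}

We now build an objective with order $M$ exactly tied maxima, and force the algorithm to refine a constant fraction of them separately.

Take $b=1/2$ and use $\tau=T_0$ as the coordinate. It maps $\R$ onto $(-\kappa,\kappa)$, where $\kappa=\tanh(1/8)$, with $\tau(0)=0$ and $0<d\tau/dx\leq1$. For a real polynomial $p$, define
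\begin{align*}
\|p\|=\max_{|\tau|\leq1}|p(\tau)|,\quad\mass(p)=\int_\R(\kappa^2-\tau^2)p(\tau)\,dx,
\end{align*}
where the maximum is over the complex disc. The function $(\kappa^2-\tau^2)p(\tau)$ is a perturbation. By Lemma \ref{lem:density}, its density $\rho_p$ and its integral satisfy
\begin{align}
|\rho_p|\leq\|p\|,\qquad|\mass(p)|\leq\|p\|.\label{eq:pnorm}
\end{align}

\begin{lemma}\label{lem:ties}
There is an absolute $R_0\in(0,\kappa)$ with the following property. For every $k\geq1$, there are an integer $m\in[cM,M]$, a measure $\mu\geq\frac12\Leb_{1/2}$ on $[-a,a]$ with $\|\mu\|\leq8k$, and a number $h$, such that
\begin{align*}
F(\tau)=\frac{h-f_\mu(x(\tau))}{\kappa^2-\tau^2}
\end{align*}
satisfies:
\begin{enumerate}
\item $F$ is analytic on $|\tau|\leq R_0$. Its only zeros there are double zeros at $y_j^0=R_0(j-1)/(2m)$, $1\leq j\leq m$.
\item $e^{-Cm}\leq|F|\leq C$ on the circle $|\tau|=R_0$.
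\item $F\geq e^{-Cm}$ for real $\tau$ with $R_0\leq|\tau|<\kappa$.
\end{enumerate}
\begin{proof}
First take $m=1$, $\mu=\Leb_{1/2}$ and $h=f_\mu(0)$. By \eqref{eq:chi}, $f_\mu$ decreases in $|x|$ and has a nondegenerate maximum at $0$. Hence the three properties hold for any sufficiently small $R_0$. Fix one for which, in addition, $x(\tau)$ is analytic with $|x(\tau)|\leq1/4$ on $|\tau|\leq R_0$. This proves the lemma for $M$ below any fixed constant.

For large $M$, let $\mu_0$ be the measure of Lemma \ref{lem:plateau} with $b=1/2$ and $r=\lfloor M/4\rfloor$. Take $h=1$ and $F_0=(1-f_{\mu_0})/(\kappa^2-\tau^2)$. Then $F_0\geq0$ on $(-\kappa,\kappa)$, and $|F_0|\leq Ce^{-r/4}$ on $|\tau|\leq R_0$.

Put $\Pi=\prod_j(\tau-y_j^0)^2$. We have $\|\Pi\|\leq4^m$, and $|\Pi|\geq(R_0/2)^{2m}$ for $|\tau|\geq R_0$. The Hermite interpolant of $F_0$ at the zeros of $\Pi$ is
\begin{align*}
p_0(\tau)=\frac1{2\pi i}\oint_{|\xi|=R_0}\frac{F_0(\xi)}{\Pi(\xi)}\,\frac{\Pi(\xi)-\Pi(\tau)}{\xi-\tau}\,d\xi,
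\end{align*}
so $\|p_0\|\leq e^{Cm-r/4}$. Take $m=\lfloor c_1r\rfloor\geq1$, with the constant $c_1$ so small that
\begin{align}
\|p_0\|+\max_{|\tau|\leq R_0}|F_0|\leq\tfrac12(R_0/8)^{2m}.\label{eq:small}
\end{align}
Let $p=16^{-m}\Pi-p_0$ and $\mu=\mu_0-\rho_p\,dt$. Since $\|p\|\leq1/2$, the conditions on $\mu$ follow from \eqref{eq:pnorm}. Moreover,
\begin{align*}
F=16^{-m}\Pi+(F_0-p_0)
\end{align*}
vanishes at least doubly at each $y_j^0$. Its first term has modulus at least $(R_0/8)^{2m}$ for $|\tau|\geq R_0$. The three properties now follow from \eqref{eq:small}, Rouch\'e's theorem, and $F_0\geq0$.
\end{proof}
\end{lemma}

\begin{proposition}\label{prop:high}
There is an absolute $C_2\geq e$ such that $Q\geq cM\log(\ell/M)$ whenever $\ell\geq C_2M$.
\begin{proof}
Take $m,\mu,h,F$ from Lemma \ref{lem:ties}. In this proof, put $q=\max(Q,m)$ and $\Gamma=e^{C_0q}$. For a sufficiently large absolute $C_0$, the following hold.
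\begin{itemize}
\item[(a)] If $\|p\|\leq\Gamma^{-1}$, then $F+p$ has exactly $2m$ zeros in $|\tau|<R_0$ and is positive for real $R_0\leq|\tau|<\kappa$. Also, $|(F+p)''|\leq\Gamma$ for $|\tau|\leq3R_0/4$.
\item[(b)] If $G$ is monic of degree at most $3q$ with all roots in $(-\kappa,\kappa)$, then $|G|\leq1$ on $(-\kappa,\kappa)$, $\|G\|^2\leq\Gamma$, $\|G'\|\leq\Gamma$ and $\mass(G^2)\geq\Gamma^{-1}$.
\item[(c)] $\Gamma\geq28$ and $(q+1)\Gamma^{-2}\leq\Gamma^{-1}\leq R_0/(8m)$.
\end{itemize}
Here (a) follows from Rouch\'e's theorem and Cauchy's estimate. The last bound in (b) follows from $\mass(G^2)\geq c\int_{-\kappa/2}^{\kappa/2}G^2d\tau$ and Jensen's inequality. We will also use
\begin{align}
\sum_{i\neq j}\log\frac{8m}{R_0|i-j|}\leq Cm\leq\tfrac12\log\Gamma,\label{eq:cross}
\end{align}
where $1\leq i,j\leq m$, which follows from $m!\geq(m/e)^m$.

\emph{The invariant.} Let $\omega(\tau)$ be the monic polynomial whose roots are the queries answered so far. After $n\leq q$ queries, the adversary holds a real polynomial $p$ and real double zeros $y_1,\ldots,y_m$ of $F+p$ such that
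\begin{gather*}
\mass(p)=0,\qquad\|p\|\leq n\Gamma^{-2},\\
|y_j-y_j^0|\leq n\Gamma^{-2},\qquad\omega(y_j)\neq0.
\end{gather*}
All answers so far are those of $\mu_p=\mu-\rho_p\,dt$. Initially, $p=0$. The measure $\mu_p$ is admissible, has mass $\|\mu\|$, and satisfies
\begin{align}
f_{\mu_p}=h-(\kappa^2-\tau^2)(F+p).\label{eq:fp}
\end{align}
By (a), the $y_j$ account for all the zeros of $F+p$ in $(-\kappa,\kappa)$. Hence $f_{\mu_p}\leq h$.

\emph{One query.} Assign a new query $z\in(-\kappa,\kappa)$ to an index $j$ for which $y_j^0$ is nearest to $z$. Before answering, we move $y_j$ away from $z$. Put
\begin{align*}
G=\omega\prod_{i\neq j}(\tau-y_i)^2,\quad\gamma=|G(y_j)|,\quad\delta=\Gamma^{-8}\gamma^2.
\end{align*}
By (c), for each $i\neq j$,
\begin{align}
\min(|y_i-y_j|,|y_i-z|)\geq\frac{R_0|i-j|}{8m}.\label{eq:sep}
\end{align}
Thus \eqref{eq:cross} gives $\Gamma^{-1}|\omega(y_j)|\leq\gamma\leq|\omega(y_j)|\leq1$. Choose $y'=y_j\pm\delta$ with $|y'-z|\geq\delta$. By (b),
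\begin{align*}
|G(y')|\geq\gamma/2,\qquad|\omega(y')|\geq|\omega(y_j)|/2.
\end{align*}
By (a), $F+p$ and its derivative have modulus at most $\Gamma\delta$ at $y'$. Let $A$ be the linear Taylor polynomial of $(F+p)/G$ at $y'$. Then $|A(y')|\leq2\Gamma\delta/\gamma$ and $|A'|\leq6\Gamma^2\delta/\gamma^2$. Hence $\|A\|\leq14\Gamma^{-6}$ and $\|GA\|\leq14\Gamma^{-5}$.

With $G_1=\omega\cdot(\tau-y')\prod_{i\neq j}(\tau-y_i)$, add to $p$ the polynomial
\begin{align*}
-GA+\frac{\mass(GA)}{\mass(G_1^2)}\,G_1^2.
\end{align*}
By \eqref{eq:pnorm}, (b) and (c), its norm is at most $28\Gamma^{-3}\leq\Gamma^{-2}$. It leaves the mass and all past answers unchanged. It preserves the double zeros $y_i$ for $i\neq j$, and creates one at $y'$. Now replace $y_j$ by $y'$, answer $z$ according to the new $\mu_p$, and multiply $\omega$ by $\tau-z$. The invariant is restored.

\emph{The progress of the algorithm.} Put $\Phi_j=-\log|\omega(y_j)|\geq0$, which is initially $0$. A query assigned to $j$ multiplies $|\omega(y_j)|$ by at least $\delta/2\geq\Gamma^{-11}|\omega(y_j)|^2$. Together with \eqref{eq:sep}, this gives
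\begin{align*}
\Phi_j^{\rm new}&\leq3\Phi_j+11\log\Gamma,\\
\Phi_i^{\rm new}&\leq\Phi_i+\log\frac{8m}{R_0|i-j|},&&i\neq j.
\end{align*}
By Lemma \ref{lem:data}, the algorithm stops within $Q$ queries. Let $q_j$ count the queries assigned to $j$, and let $X_j$ be the total increase of $\Phi_j$ caused by the other queries. Then $\sum_jq_j\leq q$, and $\sum_jX_j\leq Cmq$ by \eqref{eq:cross}. By Markov's inequality, some $j$ has both $q_j\leq2q/m$ and $X_j\leq Cq$. For this $j$,
\begin{align}
\Phi_j\leq3^{q_j}(X_j+11\log\Gamma)\leq Cq\,9^{q/m}.\label{eq:phi}
\end{align}

\emph{Breaking the tie.} With $G_2=\omega\cdot(\tau-y_j)$, add to the final $p$ the polynomial
\begin{align*}
\Gamma^{-6}\Big(-\omega^2+\frac{\mass(\omega^2)}{\mass(G_2^2)}\,G_2^2\Big),
\end{align*}
whose norm is at most $\Gamma^{-2}$. The resulting measure is admissible, and has the same mass and the same run. Its objective is still at most $h$ at $\hat x$. By \eqref{eq:fp}, its objective is at least $h+c\,\Gamma^{-6}e^{-2\Phi_j}$ at $\tau=y_j$. Lemma \ref{lem:data} therefore requires
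\begin{align*}
c\,\Gamma^{-6}e^{-2\Phi_j}\leq8k\epsilon=8e^{1-\ell}.
\end{align*}
With \eqref{eq:phi}, this gives $\ell\leq Cq\,9^{q/m}$, and so $\ell/M\leq\ell/m\leq Ce^{4q/m}$. If $C_2$ is large, then $q/m\geq\frac18\log(\ell/M)>1$. Hence $Q=q\geq\frac m8\log(\ell/M)$.
\end{proof}
\end{proposition}

\subsection{Optimality of the Algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:upper} gives the upper bounds, and Proposition \ref{prop:low} gives the lower bound for $k\epsilon\geq1$. Let $k\epsilon\leq1$, and recall \eqref{eq:Hsize}. Proposition \ref{prop:high} covers $\ell\geq C_2M$, so assume that $\ell<C_2M$.

If $M\leq\max(60\ell_0,e^{1/(4\epsilon_0)})$, then $H(\ell,M)\leq C$, and $Q\geq1$ suffices. Otherwise, $1/k\leq\epsilon_0$ and $\ell_0\leq M/60$. Since $Q$ is nonincreasing in $\epsilon$, we can treat the remaining cases as follows.
\begin{itemize}
\item If $\ell\leq\ell_0$, Proposition \ref{prop:low} gives $Q(k,\epsilon)\geq Q(k,1/k)\geq ck$, while $H(\ell,M)\leq Ck$.
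\item If $\ell_0<\ell\leq M/60$, Proposition \ref{prop:mid} applies directly.
\item If $M/60<\ell<C_2M$, Proposition \ref{prop:mid} at the accuracy corresponding to $\ell=M/60$ gives $Q\geq cM$, while $H(\ell,M)\leq CM$.\qedhere
\end{itemize}
\end{proof}

\section{Discussions and Conclusion}\label{sec:conc}

Quasi-convexity does not decide the evaluation complexity of the pseudo-mode. At $k=2.633$, and at every other fixed scale, the optimal count has order $\log\log(1/\epsilon)$. What the scale controls is how flat the objective can be, and the relevant quantity is $M=e^{k/4}$. For $\ell\leq\sqrt M$, the cost is of order $k$ evaluations per digit of accuracy. For $\ell\geq M^2$, it is of order $M$ evaluations per doubling of the number of digits.

The result counts evaluations in exact arithmetic. Apart from these evaluations, the algorithm only interpolates and maximizes piecewise polynomials, which does not involve the $N$ samples. We have not analyzed its bit complexity or optimized the constants. The lower bound concerns deterministic algorithms that access the data only through $J$, in the worst case over all sample sizes. Randomized algorithms, a prescribed sample size, and the other values of the smoothing parameter in \cite{source} are left open.

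\end{document}
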